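# $\mathcal H$-Consistency Bounds: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri, and Zhong [2023b] characterized the $\mathcal H$-consistency bounds of comp-sum losses, a family that includes cross-entropy, by an error transformation made of three nested optimizations. Can these be handled without calculus? This paper gives a short proof based on two observations. The bound is Jensen's inequality for a single random variable, obtained by conditioning on two labels. The simplified form of the transformation follows from the monotonicity of the increments of a convex function. The proof treats all numbers of classes at once and removes both derivative assumptions. The accompanying tightness claim turns out to be false as stated. We prove tightness, in the sense of an infimum, for two classes. For more classes, we give a counterexample and a criterion for tightness.

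## 1 Introduction

Classifiers are trained with a surrogate loss and evaluated with the zero-one loss. Bayes-consistency and excess error bounds relate the two over all measurable functions [Zhang, 2004, Bartlett et al., 2006]. The *$\mathcal H$-consistency bounds* of Awasthi et al. [2022a,b] relate them for a given hypothesis set $\mathcal H$.

The main theorem of Mao, Mohri, and Zhong [2023b], cited below as [MMZ], gives such a bound for comp-sum losses. Their Theorem 2 states the bound in terms of an error transformation and asserts that it is tight. Their Theorem 3 completes it by reducing the transformation to a usable form, through a sign analysis of three partial derivatives. How much of this analysis is needed?

We prove the bound in four sentences (Theorem 1). We prove the reduction with one chain of inequalities, under weaker assumptions (Lemma 2 and Theorem 3). The same lemma handles constrained losses (Theorem 6).

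We do not prove the tightness claim as printed, because it is false: the mean absolute error loss violates it for every number of classes $n>2$ (Proposition 4). Theorem 5 gives a corrected statement.

**Previous work.** The use of Jensen's inequality for such bounds, and of one-point distributions for their tightness, is classical [Zhang, 2004, Bartlett et al., 2006]. Perturbing only the scores of the predicted label and of a most likely label appears in [Zhang, 2004, Awasthi et al., 2022b], and we take its softmax form from [Mao et al., 2023a] and [MMZ]. The idea that the worst case occurs when these two scores are tied is also known. It underlies the calibration functions of Ávila Pires and Szepesvári [2016, Condition 1]. The theorems of [MMZ] are restated in [Zhong, 2025] and used in [Mao et al., 2024].

**Structure of this paper.** Section 2 sets the notation and Section 3 compares the proofs. Comp-sum losses are studied in Section 4 and constrained losses in Section 5. The main proofs are contained in Section 4.1. The appendices treat tightness, examples and extensions.

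## 2 Preliminaries

Let $\mathcal X$ be the input space, $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$, and $\mathcal H$ a set of functions $h\colon\mathcal X\times\mathcal Y\to\mathbb R$. The prediction $\mathsf h(x)$ is the label with the largest score, with ties going to the highest index. The zero-one loss is $\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y}$. As in [MMZ], $\mathcal H$ is assumed *symmetric and complete*. We only use the consequence that, for each $x$, the vector $h(x,\cdot)$ ranges over all of $\mathbb R^n$.

Given a distribution, $h$ and $x$, we write $p_y$ for the conditional probability of $y$ and set
$$i=\operatorname*{argmax}_y p_y,\qquad j=\mathsf h(x),$$
with the same rule for ties. For a loss $\ell$, the conditional error is $\mathcal C_\ell(h,x)=\sum_yp_y\,\ell(h,x,y)$. Its infimum over $\mathcal H$ is $\mathcal C^*_\ell(x)$, and the *conditional regret* is $\Delta\mathcal C_\ell=\mathcal C_\ell-\mathcal C^*_\ell$. As usual, these functions are taken to be measurable.

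Let $\mathcal R_\ell(h)$ be the expected loss, $\mathcal R^*_\ell(\mathcal H)$ its infimum, and $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(x)]$ the *minimizability gap*. An $\mathcal H$-consistency bound compares, for two losses, the quantity
$$\mathcal E_\ell(h):=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x[\Delta\mathcal C_\ell(h,x)].$$
Every label can be predicted, so $\Delta\mathcal C_{0-1}=(1-p_j)-(1-p_i)$ and $\mathcal E_{0-1}(h)=\mathbb E_x[p_i-p_j]$.

## 3 Comparison with previous work

The transformation of [MMZ] optimizes over the total probability $P$ of two labels, over their two softmax values, and over a perturbation $\mu$.

To prove the bound, [MMZ] determine the range of $P$ and compare the conditional regret with the full optimization problem. We keep their perturbation but condition on $y\in\{i,j\}$. Only the value $P=1$ then appears, and Jensen's inequality accounts for the others.

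The larger saving is in the reduction of the transformation. The proof of [MMZ] uses a tangent line for $n=2$. For $n>2$, it establishes a critical point in $\mu$, locates it, and determines the signs of two more partial derivatives there. Non-smooth losses are left to a remark on one-sided derivatives. Lemma 2 replaces all of this. It compares two configurations at the *same* $\mu$, so no optimizer has to be found.

Finally, the tightness argument of [MMZ] for $n>2$ selects a near-minimizer with $P=1$ whose two softmax values sum to one. Such a choice exists only if the transformation equals its two-class version. Theorem 5 makes this condition explicit.

## 4 Comp-sum losses

Let $\Phi$ be non-negative, non-increasing and finite on $(0,1]$. The associated comp-sum loss is
$$\ell^{\rm comp}(h,x,y)=\Phi(s_y),\qquad s_y=\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}.$$
For each $x$, the vector $s$ ranges over all probability vectors with positive entries.

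### 4.1 $\mathcal H$-consistency bounds

For an interval $I$, points $a,b\in I$ and $0\le t\le P$, define the best gain from a transfer between $b$ and $a$:
$$G_{P,t}(a,b)=\sup_{\mu\colon\, a+\mu,\ b-\mu\in I}\Big\{\tfrac{P+t}2\big[\Phi(a)-\Phi(a+\mu)\big]-\tfrac{P-t}2\big[\Phi(b-\mu)-\Phi(b)\big]\Big\}.\tag{1}$$
Taking $\mu=0$ shows that $G\ge0$. In this section, $I=(0,1)$. Let $K_2=\{(a,1-a):0<a\le\frac12\}$ and, for $n>2$, let $K_n=\{(a,b):0<a\le b,\ b\ge\frac1n,\ a+b\le1\}$. The transformation $\mathcal T^{\rm comp}$ of [MMZ] for $n$ classes is
$$\mathcal T_n(t)=\inf_{P\in[\frac1{n-1}\vee t,\,1]}\ \inf_{(a,b)\in K_n}G_{P,t}(a,b),\qquad t\in[0,1].\tag{2}$$
Their variables $(\tau_2,\tau_1,\mu)$ are our $(a,b,b-a-\mu)$. Since $K_2\subseteq K_n$, we have $0\le\mathcal T_n\le\mathcal T_2$, where
$$\mathcal T_2(t)=\inf_{(0,1/2]}f_t-\inf_{(0,1)}f_t,\qquad f_t(a)=\tfrac{1+t}2\Phi(a)+\tfrac{1-t}2\Phi(1-a).\tag{3}$$

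The printed formula also lets the arguments of $\Phi$ equal $0$ or $1$, values that a softmax never takes. Our results hold for that reading too when $\Phi$ is left-continuous. Without continuity, the bound can fail under that reading (Appendix A.3).

**Theorem 1 ($\mathcal H$-consistency bound; [MMZ, Theorem 2]).** *Let $\mathcal H$ be symmetric and complete and let $\mathcal T_n$ be convex. Then every distribution and every $h\in\mathcal H$ satisfy*
$$\mathcal T_n\big(\mathcal E_{0-1}(h)\big)\le\mathcal E_{\rm comp}(h).$$

*Proof.* Since $f_0$ is symmetric about $\frac12$, (3) gives $\mathcal T_n(0)=\mathcal T_2(0)=0$. Define
$$u=\frac{p_i-p_j}{p_i+p_j},\qquad U=u\,1_{y\in\{i,j\}},$$
so that $\mathbb E[U]=\mathbb E_x[p_i-p_j]=\mathcal E_{0-1}(h)$. If $i=j$ then $\mathcal T_n(U)=0$, and otherwise $(s_i,s_j)\in K_n$ and
$$\mathbb E[\mathcal T_n(U)\mid x]=(p_i+p_j)\,\mathcal T_n(u)\le(p_i+p_j)\,G_{1,u}(s_i,s_j)\le\Delta\mathcal C_{\rm comp}(h,x),$$
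because the third expression is (1) with weights $p_i$ and $p_j$, that is, the largest decrease in conditional error obtainable by moving mass between $s_j$ and $s_i$. Jensen's inequality now gives $\mathcal T_n(\mathbb E[U])\le\mathbb E[\mathcal T_n(U)]\le\mathcal E_{\rm comp}(h)$. $\square$

The next lemma solves the two outer optimizations in (2) together.

**Lemma 2 (comparison with a tie).** *Let $\Phi$ be convex and non-increasing on an interval $I$. If $a\le\tau\le b$ are in $I$ and $0\le t\le P\le W$, then $G_{P,t}(a,b)\ge G_{W,t}(\tau,\tau)$.*

*Proof.* As $\Phi$ is non-increasing, replacing $\mu$ by $|\mu|$ cannot decrease the objective defining $G_{W,t}(\tau,\tau)$. So fix $\mu\ge0$ with $\tau\pm\mu\in I$. Then $a+\mu\in[a,\tau+\mu]$ and $b-\mu\in[\tau-\mu,b]$ also lie in $I$. By convexity, $d(v)=\Phi(v)-\Phi(v+\mu)$ is non-increasing. Hence
$$\begin{aligned}
G_{P,t}(a,b)&\ge\tfrac{P+t}2\,d(a)-\tfrac{P-t}2\,d(b-\mu)\\
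&\ge\tfrac{P+t}2\,d(\tau)-\tfrac{P-t}2\,d(\tau-\mu)&&(a\le\tau\le b)\\
&\ge\tfrac{W+t}2\,d(\tau)-\tfrac{W-t}2\,d(\tau-\mu).&&(d(\tau)\le d(\tau-\mu))
\end{aligned}$$
Take the supremum over $\mu$. $\square$

**Theorem 3 (characterization of $\mathcal T_n$; [MMZ, Theorem 3]).** *If $\Phi$ is convex, then for all $n\ge2$ and $t\in[0,1]$,*
$$\mathcal T_n(t)=\inf_{\tau\in[\frac1n,\frac12]}\Big\{\Phi(\tau)-\inf_{|\mu|<\tau}\big[\tfrac{1+t}2\Phi(\tau+\mu)+\tfrac{1-t}2\Phi(\tau-\mu)\big]\Big\}.$$

*Proof.* The expression in braces is $G_{1,t}(\tau,\tau)$, which is one of the terms in (2). Conversely, for $(a,b)\in K_n$, the number $\tau=\max\{a,\frac1n\}$ lies in both $[a,b]$ and $[\frac1n,\frac12]$. Lemma 2 gives $G_{P,t}(a,b)\ge G_{1,t}(\tau,\tau)$. $\square$

The assumptions of [MMZ] that $\Phi'(\frac12)$ exists and is negative are thus unnecessary.

### 4.2 Tightness

The second part of [MMZ, Theorem 2] claims that, for every $t\in[0,1]$, some distribution and hypothesis satisfy $\mathcal E_{0-1}(h)=t$ and $\mathcal E_{\rm comp}(h)=\mathcal T_n(t)$. Its proof aims at equality up to an arbitrary $\epsilon>0$. Accordingly, we call the bound *tight at $t$* if $\mathcal T_n(t)$ is the infimum of $\mathcal E_{\rm comp}(h)$ over all distributions and hypotheses with $\mathcal E_{0-1}(h)=t$. Even this weaker property can fail.

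**Proposition 4 (counterexample).** *Let $\Phi(v)=1-v$. Then $\mathcal T_n(t)=t/n$, while $\mathcal E_{0-1}(h)=t$ implies $\mathcal E_{\rm comp}(h)\ge t^2/(1+t)$. Hence the bound is not tight at any $t>\frac1{n-1}$.*

*Proof.* Here $G_{1,t}(\tau,\tau)=t\tau$, so $\mathcal T_n(t)=t/n$ by Theorem 3. Put $\delta=p_i-p_j$. The conditional regret is $\rho=p_i-\sum_yp_ys_y$, and it satisfies
$$\rho=\sum_ys_y(p_i-p_y)\ge s_j\delta,\qquad\rho\ge p_i-s_j\ge\delta-s_j.$$
Adding $\delta$ times the second inequality to the first gives $\rho\ge\delta^2/(1+\delta)$. This function of $\delta$ is convex, so Jensen's inequality concludes the proof. $\square$

For example, with three classes and $t=1$, the claimed value is $\frac13$ but $\mathcal E_{\rm comp}(h)\ge\frac12$. The following statement holds instead.

**Theorem 5 (tightness).** *Under the assumptions of Theorem 1:*

*(a) For $n=2$, the bound is tight at every $t$. If $\Phi$ is convex, equality is attained.*

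*(b) For $n>2$ and $\Phi$ left-continuous, the bound is tight at every $t$ with $\mathcal T_n(t)=\mathcal T_2(t)$.*

*(c) Conversely, let $n>2$ and let $\Phi$ be convex. Suppose that $t=1$, or that $\mathcal T_n$ is not linear on $[0,t]$. If the bound is tight at $t$, then $\mathcal T_n(t)=\mathcal T_2(t)$.*

The proof is in Appendix A.1.

**Examples.** Table 1 gives the exact range of tightness for four standard losses. The computations are in Appendix A.2, which also shows that equality need not be attained in (b), or in (a) without convexity.

*Table 1: Tightness for $n>2$ classes.*

| $\Phi(v)$ | $-\log v$ | $\frac1v-1$ | $\frac1q(1-v^q)$, $0<q<1$ | $1-v$ |
|---|---|---|---|---|
| $\mathcal T_n(t)$ | $\mathcal T_2(t)$ | $\mathcal T_2(t)$ | $(2/n)^q\,\mathcal T_2(t)$ | $t/n$ |
| Tight exactly at | all $t$ | all $t$ | $t=0$ | $t\le\frac1{n-1}$ |

## 5 Constrained losses

Now let $\Phi\colon\mathbb R\to\mathbb R_+$ be non-increasing. The constrained loss of Lee et al. [2004] is $\ell^{\rm cstnd}(h,x,y)=\sum_{y'\ne y}\Phi(-h(x,y'))$, where $h(x,\cdot)$ ranges over all vectors with sum zero.

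Take $I=\mathbb R$ in (1) and set $w=2-\frac1{n-1}$. Let $L_2=\{(a,-a):a\le0\}$ and, for $n>2$, let $L_n=\{(a,b):a\le\min\{b,0\}\}$. With $W=2-P$ and $(a,b)=(-\tau_1,-\tau_2)$, the transformation of [MMZ] reads
$$\mathcal T^{\rm cstnd}(t)=\inf_{W\in[1,w]}\ \inf_{(a,b)\in L_n}G_{W,t}(a,b).$$

**Theorem 6 (bound and characterization; [MMZ, Theorems 10 and 11]).** *If $\mathcal T^{\rm cstnd}$ is convex, then $\mathcal T^{\rm cstnd}(\mathcal E_{0-1}(h))\le\mathcal E_{\rm cstnd}(h)$ for every distribution and every $h$. If $\Phi$ is convex, then $\mathcal T^{\rm cstnd}(t)=G_{1,t}(0,0)$ for $n=2$, and for $n>2$,*
$$\mathcal T^{\rm cstnd}(t)=\inf_{\tau\le0}G_{w,t}(\tau,\tau)\ge\inf_{\tau\le0}G_{2,t}(\tau,\tau).$$

The proof, in Appendix B, again needs no derivative assumption.

## 6 Discussion

The transformation (2) sees only two labels. When its infimum requires $P=1$ and $\tau<\frac12$, the hypothesis places mass $1-2\tau$ on labels of probability zero. A transfer between two labels does not measure the cost of that mass, which explains the loss of tightness. This agrees with the earlier tightness theorem of Mao et al. [2023a, Theorem 3.2], which is stated only for losses between the sum exponential and the logistic loss.

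We have not addressed the extension of [MMZ] to bounded hypothesis sets, or tightness for constrained losses.

## 7 Conclusion

The $\mathcal H$-consistency bound for comp-sum losses and its characterization follow from conditioning on two labels and comparing increments of a convex function. The bound is tight for two classes, but with more classes its tightness depends on the loss. A natural next question is to find the optimal transformation in the cases where (2) is not tight.

## A Proofs for comp-sum losses

### A.1 Proof of tightness (Theorem 5)

*Parts (a) and (b).* Concentrate the distribution on one point, with $p=(\frac{1+t}2,\frac{1-t}2,0,\dots,0)$. Every softmax vector has $s_2\le1-s_1$, so $\mathcal C^*_{\rm comp}\ge\inf f_t$.

Fix $a\in(0,\frac12]$. For $n=2$, take $s=(a,1-a)$. For $n>2$, multiply these two entries by $1-\gamma$ and share a small mass $\gamma>0$ equally among the other labels. The prediction is label $2$, so $\mathcal E_{0-1}(h)=t$. The conditional error equals $f_t(a)$ for $n=2$. For $n>2$, it tends to $f_t(a)$ as $\gamma\to0$, by left-continuity.

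By (3), the infimum of $\mathcal E_{\rm comp}$ is therefore at most $\mathcal T_2(t)$. By Theorem 1, it is at least $\mathcal T_n(t)$. If $n=2$ and $\Phi$ is convex, Theorem 3 shows that $a=\frac12$ gives equality.

*Part (c).* The assumption implies $t>0$. Take a sequence of distributions and hypotheses with $\mathcal E_{0-1}=t$ and $\mathcal E_{\rm comp}\to\mathcal T_n(t)$. Let $Q$ be the probability of the event $A=\{i\ne j,\ y\in\{i,j\}\}$.

We first show that $Q\to1$. The variable $U$ in the proof of Theorem 1 satisfies $0\le U\le1_A$, so $Q\ge t$. This settles the case $t=1$. Otherwise, Jensen's inequality conditionally on $A$ gives
$$\mathcal E_{\rm comp}\ge\mathbb E[\mathcal T_n(U)]\ge Q\,\mathcal T_n(t/Q)=t\,g(t/Q),\qquad g(v)=\mathcal T_n(v)/v.$$
By convexity, $g$ is non-decreasing. Moreover $g(v)>g(t)$ for $v>t$, since equality would make $\mathcal T_n$ linear on $[0,v]$. As $\mathcal E_{\rm comp}\to t\,g(t)$, we get $Q\to1$.

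Now fix $a,b>0$ with $a+b<1$ and put $c=\frac{1-a-b}{n-2}$. At a point with $i\ne j$, write $P=p_i+p_j$. Since $p_i\ge p_j$, $\Phi(s_i)\ge\Phi(s_j)$ and $s_i+s_j\le1$, convexity gives
$$\mathcal C_{\rm comp}(h,x)\ge\tfrac P2\big[\Phi(s_i)+\Phi(s_j)\big]\ge P\,\Phi(\tfrac12).$$
Also, $\mathcal C^*_{\rm comp}(x)\le p_i\Phi(a)+p_j\Phi(b)+(1-P)\Phi(c)$. Over the set $\{i\neq j\}$, the integral of $P$ is $Q$ and that of $p_i-p_j$ is $t$. Therefore
$$\mathcal E_{\rm comp}\ge Q\,\Phi(\tfrac12)-\tfrac{Q+t}2\Phi(a)-\tfrac{Q-t}2\Phi(b)-(1-Q)\Phi(c).$$
Pass to the limit along the sequence, and then let $b\uparrow1-a$. This gives $\mathcal T_n(t)\ge\Phi(\frac12)-f_t(a)$ for all $a\in(0,1)$. By Theorem 3, $\mathcal T_n(t)\ge\mathcal T_2(t)$, and the reverse inequality always holds. $\square$

### A.2 Computation of examples

**Table 1.** All four losses have the form $\Phi(v)=(1-v^q)/q$, with $q=0$ read as $-\log v$. Rescaling $\mu$ gives $G_{1,t}(\tau,\tau)=(2\tau)^q\,\mathcal T_2(t)$. By Theorem 3, $\mathcal T_n=\mathcal T_2$ for $q\le0$ and $\mathcal T_n=(2/n)^q\,\mathcal T_2$ for $0<q\le1$. These functions are convex, since $\mathcal T_2(t)=G_{1,t}(\frac12,\frac12)$ is a supremum of affine functions of $t$. Theorem 5(b) covers $q\le0$, as well as $t=0$.

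For $0<q<1$, Hölder's inequality gives
$$\mathcal T_2(t)=\tfrac1q\Big(\big\|\big(\tfrac{1+t}2,\tfrac{1-t}2\big)\big\|_{1/(1-q)}-2^{-q}\Big).$$
This function is positive for $t>0$ and has derivative zero at $0$, so it is not linear on any $[0,t]$ with $t>0$. Theorem 5(c) then excludes tightness at every $t>0$.

For $q=1$ and $t\le\frac1{n-1}$, take one point with equal scores, $p_y=\frac{1+t}n$ for $y<n$, and $p_n=\frac{1+t}n-t$. Then $\mathcal E_{0-1}=t$ and $\mathcal E_{\rm comp}=t/n$. Proposition 4 covers larger $t$. This case also shows that the restriction on $t$ in Theorem 5(c) is needed.

**Equality need not be attained.** Let $n>2$ and $\Phi=-\log$. If $\mathcal E_{0-1}=1$, then $p_i=1$ and $i\ne j$ almost surely. Hence $s_i<\frac12$ and $\mathcal E_{\rm comp}>\log2=\mathcal T_n(1)$.

For $n=2$, take $\Phi(v)=\min\{1,2(1-v)\}$. Then $f_t(a)-\inf f_t$ equals $t+(1-t)a$ for $a\le\frac12$ and $(1+t)(1-a)$ for $a\ge\frac12$. So $\mathcal T_2(t)=t$, but $\Delta\mathcal C_{\rm comp}\ge\Delta\mathcal C_{0-1}$ with equality only when both equal $1$. Equality in the bound is thus attained at no $t<1$.

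### A.3 Endpoints

Let $\widetilde{\mathcal T}_n$ denote (2) with $a=0$ and $\mu\in\{-a,b\}$ allowed, as printed in [MMZ]. We set $0\cdot\infty=0$ and disregard $a=0$ when $\Phi(0)=\infty$.

Suppose that $\Phi$ is left-continuous on $(0,1]$. As $\epsilon\downarrow0$, we have $\Phi(a+b-\epsilon)\to\Phi(a+b)$ and $\Phi(\epsilon)\le\Phi(0)$. So the two extra values of $\mu$ do not change (1) on $K_n$, and $0\le\widetilde{\mathcal T}_n\le\mathcal T_n$. The proof of Theorem 1 applies verbatim to any convex function between $0$ and $\mathcal T_n$, hence to $\widetilde{\mathcal T}_n$ when it is convex. The same limits show that closing the intervals in (3) changes neither infimum. Thus $\widetilde{\mathcal T}_2=\mathcal T_2$, and Theorem 5(a,b) carries over.

If $\Phi$ is convex, then, being non-increasing, it is continuous on $(0,1]$. When $\Phi(0)<\infty$, Lemma 2 with $I=[0,1]$ covers the pairs with $a=0$. In all cases $\widetilde{\mathcal T}_n=\mathcal T_n$, so Theorem 3, Proposition 4 and Theorem 5(c) hold for the printed formula.

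Some continuity is necessary for that formula. For $n=2$ and $\Phi(v)=1_{v<1}$, the loss is constant, so $\mathcal E_{\rm comp}=0$, whereas $\widetilde{\mathcal T}_2(t)=t$.

## B Proofs for constrained losses

*Proof of Theorem 6.* The choice $W=1$ and $(a,b)\in L_2\subseteq L_n$ gives $\mathcal T^{\rm cstnd}(0)=0$, because $\Phi(a)+\Phi(-a)$ is even.

The conditional error is $\sum_y(1-p_y)\Phi(-h(x,y))$. If $i\ne j$, set $(a,b)=(-h(x,j),-h(x,i))$. This pair is in $L_n$, since $h(x,j)$ is the largest entry of a vector with sum zero. Also $W=2-p_i-p_j$ lies in $[1,w]$, since $1\le p_j+(n-1)p_i\le(n-1)(p_i+p_j)$. Transfers between the two scores preserve the constraint, so
$$\Delta\mathcal C_{\rm cstnd}(h,x)\ge G_{W,\,p_i-p_j}(a,b)\ge\mathcal T^{\rm cstnd}(p_i-p_j).$$
The inequality between the outer terms is trivial when $i=j$. Jensen's inequality gives the bound.

Let $\Phi$ be convex. For $(a,b)\in L_n$, the number $\tau=\min\{b,0\}$ lies in $[a,b]$, and it equals $0$ when $n=2$. Lemma 2 gives $G_{W,t}(a,b)\ge G_{w,t}(\tau,\tau)$. Conversely, $(0,0)\in L_2$, and $(\tau,\tau)\in L_n$ for all $\tau\le0$ when $n>2$. This proves both equalities. The last inequality is Lemma 2 with $a=b=\tau$. $\square$
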